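# Limit Points and Convergence Rates of a Smoothing Newton-Like Method for Equalities and Inequalities: The Exponent Two Is Critical

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Chen and Tong solve systems of equalities and inequalities by a smoothing Newton-like method that steers the smoothing parameter towards a multiple of the $q$-th power of the residual, with $q=2$. The rank hypothesis of their quadratic convergence theorem fails at every solution once an inequality is present. In this paper, we determine how the method behaves when its iterates converge to a point where the gradients of all constraints are linearly independent and locally Lipschitz. Every inequality is active at such a limit. For $1<q<2$, the Q-order is exactly $q$, and the inequalities eventually hold strictly. For $q=2$, the residual is $O(k^{-1-\alpha})$ for some $\alpha>0$ depending on the run, and examples of any finite smoothness show that no fixed $\alpha$ is valid. For a system of two quadratic inequalities, a small initial smoothing parameter brings the R-order arbitrarily close to one on an open set of starting points. Convex inequalities give a quadratic rate up to a factor $k$, but Q-quadratic convergence and eventual feasibility can both fail from every starting point.

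**AMS subject classifications:** 65K05, 65H10, 90C30

**Key words:** Systems of equalities and inequalities, smoothing Newton method, singular generalized Jacobian, order of convergence, Maratos effect.

## 1. Introduction

In this paper, we study the limits and the speed of a smoothing Newton-like method for the system

$$
c_i(x)=0,\quad i\in E,\qquad c_i(x)\le 0,\quad i\in I. \tag{1.1}
$$

Here $c:\mathbb R^n\to\mathbb R^m$ is continuously differentiable, $m\le n$, the sets $E$ and $I$ partition $\{1,\dots,m\}$, and $I\neq\emptyset$.

Several Newton-type methods are available for (1.1). Robinson in [2] obtained quadratic convergence by solving a convex subproblem at each step, and Dennis et al. in [3] used trust regions. Yang, Chen and Tong in [1] needed only one linear system and one line search per step. They smoothed $\max\{0,c_i(x)\}$ as in Chen and Mangasarian [4], and applied the method of Qi, Sun and Zhou [5] to the resulting equation $H(u,x)=0$. Smoothing algorithms based on other reformulations appear in [6, 7].

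In [1, 5] the smoothing parameter $u$ is steered towards a multiple of $\|H\|^2$. Smoothing Newton methods with rates below two are also known for linear complementarity problems [8] and semidefinite programs [9]. The local theorems of [1, 5, 9] rest on generalized Jacobians of full rank. The recent theory of underdetermined nonsmooth equations in [10] likewise assumes full rank and bounded pseudoinverses.

For (1.1), this assumption is never satisfied (Proposition 2.1). Thus [1, Theorem 4.3] applies to no system containing an inequality, although the experiments in [1] show fast convergence. We ask where the method converges, how fast it does so, and whether its iterates become feasible.

Call $x^*$ *regular* if $c'(x^*)$ has rank $m$ and $c'$ is Lipschitz near $x^*$. We steer $u$ towards a multiple of $\|H\|^q$, $1<q\le2$, so that $q=2$ is exactly the method of [1]. For runs converging to a regular point, we prove the following.

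* Every inequality is active at the limit, even if the starting point is strictly feasible (Theorem 4.1).
* If $q<2$, unit steps are eventually taken, the Q-order is exactly $q$, and $c_i(x^k)=-(k+O(1))u_k$ for $i\in I$ (Theorem 4.2).
* If $q=2$, the residual is $O(k^{-1-\alpha})$ for some $\alpha>0$ depending on the run (Theorem 4.3). No fixed $\alpha$ is valid for $C^\ell$ data, whatever the finite $\ell$ (Theorem 5.2).

So the guaranteed order increases to two as $q\uparrow2$, while at $q=2$ not even linear convergence is guaranteed. Theorems 4.3(ii), 5.1 and 5.3 describe what happens at $q=2$ for convex inequalities and for quadratic ones. To our knowledge, these are the first rate results for this method whose hypotheses can hold when $I\ne\emptyset$.

The cause is a mismatch. The Newton step tries to bring every $c_i$ to zero, but the residual hardly sees a negative $c_i$. The step can therefore be far longer than the residual, and curvature can force the line search to reject it. This is a form of the Maratos effect [11].

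Section 2 collects the facts we need about the smoothing function. Section 3 states the algorithm and computes its step. Section 4 contains the convergence theorems, and Section 5 gives the examples and conclusions.

Norms are Euclidean. The letters $C$ and $\kappa$ denote positive constants that may change from line to line. We write $a\asymp b$ if $a/b$ lies between two positive constants, and $a\sim b$ if $a/b\to1$. The Q-order and R-order are defined as in [13].

## 2. Properties of the smoothing function

Let $\varphi(t)=\ln(1+e^t)$ and $\phi(u,w)=u\varphi(w/u)$ for $u>0$. Extend $\phi$ by $\phi(-u,w)=\phi(u,w)$ and $\phi(0,w)=\max\{0,w\}$. For $z=(u,x)$, the smoothed system of [1] is

$$
H(z)=\big(u,\ c_E(x),\ (\phi(u,c_i(x)))_{i\in I}\big)=0 .
$$

The map $H$ is locally Lipschitz, and it is continuously differentiable for $u>0$.

**Proposition 2.1.** *At every zero $z^*$ of $H$, the generalized Jacobian $\partial H(z^*)$ contains a matrix with a zero row.*

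*Proof.* For $i\in I$, the component $H_i$ is nonnegative and vanishes at $z^*$. The generalized gradient at a local minimizer contains zero, so $0\in\partial H_i(z^*)$. By the chain rule, $\partial H_i(z^*)$ is the set of corresponding rows of the matrices in $\partial H(z^*)$. These two facts are [12, Proposition 2.3.2 and Theorem 2.6.6]. □

The Newton step will be expressed through

$$
g(t)=\frac{\varphi(t)}{\varphi'(t)}=(1+e^{-t})\ln(1+e^t),\qquad T(t)=t-g(t).
$$

**Lemma 2.1.**

*(i) $1\le g(t)\le1+e^t$ for all $t$. In particular, $t-2\le T(t)\le t-1$ for $t\le0$.*

*(ii) $0<-T(t)\le(t+2)e^{-t}\le2$ for $t\ge0$.*

*(iii) If $t_{k+1}=T(t_k)+\eta_k$ and $\sum|\eta_k|<\infty$, then $t_k+k$ converges.*

*Proof.* Part (i) follows from $y/(1+y)\le\ln(1+y)\le y$. Part (ii) follows from $-T(t)=te^{-t}+(1+e^{-t})\ln(1+e^{-t})$.

For (iii), part (i) gives $t_{k+1}\le t_k-1+\eta_k$, so $t_k\le C-k$. Hence $|t_{k+1}-t_k+1|\le e^{t_k}+|\eta_k|$ is summable. □

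For $u>0$ and $y\in\mathbb R^m$, put $G(u,y)=\|(u,y_E,(\phi(u,y_i))_{i\in I})\|$. For $R\in\mathbb R^m$, let $R^\oplus$ be obtained by replacing the negative components $R_i$, $i\in I$, by zero.

**Lemma 2.2.** *The function $G$ is convex, and $G(u,y+R)\le G(u,y)+\|R^\oplus\|$. Moreover,*

$$\max\{0,w\}\le\phi(u,w)\le\max\{0,w\}+u\ln2\qquad(u>0).$$

*Proof.* The function $\phi$ is the perspective of the convex function $\varphi$, so it is convex. It is also nonnegative, and it is increasing and 1-Lipschitz in $w$. The claims about $G$ follow because the norm is monotone in the absolute values of the components. The last claim follows from $\varphi(t)=\max\{0,t\}+\ln(1+e^{-|t|})$. □

## 3. The smoothing Newton-like method and its step

Choose $\bar u>0$ and $\gamma\in(0,1)$ with $\theta:=\gamma\bar u<1$. Choose also $\delta\in(0,1)$, $\sigma\in(0,1/2)$ and $q\in(1,2]$. Set $\bar\sigma=\sigma(1-\theta)$.

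**Algorithm 3.1.**

*Step 0:* Choose $x^0\in\mathbb R^n$. Set $u_0=\bar u$, $z^0=(u_0,x^0)$ and $k=0$.

*Step 1:* Set $r_k=\|H(z^k)\|$ and $v_k=\theta\min\{1,r_k^q\}$.

*Step 2:* Let $\Delta z^k$ be the solution of least norm of

$$H(z^k)+H'(z^k)\Delta z^k=(v_k,0). \tag{3.1}$$

*Step 3:* Let $\lambda_k$ be the largest $\lambda\in\{1,\delta,\delta^2,\dots\}$ such that

$$\|H(z^k+\lambda\Delta z^k)\|^2\le(1-2\bar\sigma\lambda)r_k^2. \tag{3.2}$$

*Step 4:* Set $z^{k+1}=z^k+\lambda_k\Delta z^k$, increase $k$ by one, and return to Step 1.

For $u>0$, the matrix $H'(z)$ has full row rank if and only if $c'(x)$ does. As in [1], we assume this at every iterate. We call a step *damped* if $\lambda_k<1$.

**Remark 3.1.** We recall some standard facts from [1, 5]. Since $v_k\le\theta r_k$, the derivative of $\|H\|^2$ along $\Delta z^k$ is $-2r_k^2+2u_kv_k\le-2(1-\theta)r_k^2$. Hence Step 3 is finite. Induction gives

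$$0<v_k\le u_{k+1}\le u_k\le r_k,\qquad r_{k+1}\le(1-\bar\sigma\lambda_k)r_k. \tag{3.3}$$

In particular, the sequence is infinite. Since $(1-s)^\beta\le1-\beta s$ for $0<\beta\le1$, telescoping yields

$$\sum_{j\ge k}\lambda_jr_j^\beta\le\frac{r_k^\beta}{\beta\bar\sigma}\qquad(0<\beta\le1). \tag{3.4}$$

We now omit the index $k$ and define

$$d=u+\|c(x)\|,\qquad t_i=c_i(x)/u,\qquad \omega=1+2\sqrt m .$$

Let $\tau_i=0$ for $i\in E$ and $\tau_i=T(t_i)$ for $i\in I$. Unlike $r$, the quantity $d$ measures the slack of the inequalities. Lemma 2.2 gives $r\le\omega d$. For $\lambda\in(0,1]$, put

$$a=\lambda(1-v/u)\in[0,1),\qquad R(\lambda)=c(x+\lambda\Delta x)-c(x)-\lambda c'(x)\Delta x .$$

We write $a_k$ and $R_k$ for these quantities at the accepted step.

**Lemma 3.1.** *The direction is $\Delta u=v-u$, $\Delta x=c'(x)^+(v\tau-c)$. Consequently,*

$$u+\lambda\Delta u=(1-a)u,\qquad c(x+\lambda\Delta x)=(1-\lambda)c+\lambda v\tau+R(\lambda). \tag{3.5}$$

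*Proof.* The first row of (3.1) gives $\Delta u$. For $i\in I$ we have $\phi=ug(t_i)\varphi'(t_i)$, $\phi_u=-T(t_i)\varphi'(t_i)$ and $\phi_w=\varphi'(t_i)>0$. Dividing the corresponding row by $\varphi'(t_i)$ gives

$$\nabla c_i^T\Delta x=-ug(t_i)+(v-u)T(t_i)=vT(t_i)-c_i .$$

The rows in $E$ are the usual Newton equations. Since $\Delta u$ is fixed, minimizing $\|\Delta z\|$ means minimizing $\|\Delta x\|$. □

**Lemma 3.2.** *Let $\lambda\in(0,1]$.*

*(i) For every $i$,*

$$|(1-\lambda)c_i+\lambda v\tau_i|\le(1-a)|c_i|+2\lambda v,\qquad \lambda|v\tau_i-c_i|\le a|c_i|+\lambda|H_i|+2\lambda v .$$

*Moreover, $\lambda\|v\tau-c\|\le ad+\omega\lambda r$ and $\|v\tau-c\|\le\omega d$.*

*(ii) Put $\nu=1-2\sigma$. If $2\omega r^{q-1}\le\nu$ and $\|R(\lambda)^\oplus\|\le\nu\lambda r/2$, then $\lambda$ satisfies (3.2).*

*Proof.* (i) If $i\in I$ and $c_i\le0$, then

$$v\tau_i-c_i=-(1-v/u)c_i-vg(t_i),\qquad 1\le g(t_i)\le2 .$$

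Otherwise $|\tau_i|\le2$ and $|c_i|\le|H_i|$. As $a\le\lambda$, the componentwise bounds follow in both cases, and so does $|v\tau_i-c_i|\le|c_i|+2v$. Taking norms and using $v\le u\le r$ gives the rest.

(ii) Since $\tau_i<0$ on $I$, we have $G(v,v\tau)\le\omega v\le\nu r/2$. By (3.5) and Lemma 2.2,

$$\|H(z+\lambda\Delta z)\|\le(1-\lambda)r+\lambda G(v,v\tau)+\|R(\lambda)^\oplus\|\le(1-2\sigma\lambda)r .$$

This implies (3.2). □

Finally, put $\mu_k=\lambda_kv_k/u_{k+1}$, so that $\mu_k\le\lambda_k$. For $i\in I$, (3.5) gives

$$t_i^{k+1}=(1-\mu_k)t_i^k+\mu_kT(t_i^k)+R_{k,i}/u_{k+1}.$$

Lemma 2.1 therefore shows that

$$R_{k,i}\ge0\quad\Longrightarrow\quad\max\{0,-t_i^{k+1}\}\le\max\{0,-t_i^k\}+2\mu_k. \tag{3.6}$$

## 4. Convergence analysis

We work under the following hypothesis and write $z^*=(0,x^*)$.

**Assumption 4.1.** The sequence $\{x^k\}$ converges to a regular point $x^*$.

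The first theorem identifies the limit. It also shows that the assumption holds locally.

**Theorem 4.1.**

*(i) Under Assumption 4.1, $u_k\to0$ and $c_i(x^*)=0$ for all $i\in E\cup I$. Moreover, $\|z^k-z^*\|\asymp d_k$.*

*(ii) Let $\hat x$ be a regular zero of $c$. If one iterate is sufficiently close to $(0,\hat x)$, then Assumption 4.1 holds.*

*Proof.* Take a ball $U$ of regular points around the given regular point, on which $\|c'(x)^+\|\le B$ and $c'$ is $L$-Lipschitz. If $x^j\in U$, Lemma 3.2 gives

$$\|x^{j+1}-x^j\|\le B(a_jd_j+\omega\lambda_jr_j),\qquad\|\Delta x^j\|\le B\omega d_j. \tag{4.1}$$

Suppose also that $x^{j+1}\in U$ and $LB\|x^{j+1}-x^j\|\le1$. Then $\|R_j\|\le\frac12(a_jd_j+\omega\lambda_jr_j)$. By (3.5) and Lemma 3.2(i),

$$d_{j+1}\le(1-a_j)d_j+\omega\lambda_jv_j+\|R_j\|\le(1-a_j/2)d_j+2\omega\lambda_jr_j. \tag{4.2}$$

If this holds for $k\le j\le l$, we sum and use (3.4), (4.1) and $r_k\le\omega d_k$. The result is

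$$d_{l+1}+\sum_{j=k}^la_jd_j+\sum_{j=k}^l\|x^{j+1}-x^j\|\le Cd_k, \tag{4.3}$$

with $C$ independent of $k$ and $l$.

(i) Suppose first that $r_k$ does not tend to zero. By (3.3), $u_k$ has a positive limit. Thus $H$ is $C^1$ near $\lim z^k$, and $\Delta z^k$ is bounded. Uniformly in large $k$,

$$\|H(z^k+\lambda\Delta z^k)\|^2\le(1-2(1-\theta)\lambda)r_k^2+o(\lambda).$$

So $\lambda_k$ is bounded away from zero, contrary to (3.4). Hence $r_k\to0$ and $u_k\to0$.

Since $u_{k+1}=(1-a_k)u_k$ with $a_k<1$, we have $\sum a_k=\infty$. But $\sum a_kd_k<\infty$ by (4.3). Thus $\liminf d_k=0$, and $c(x^*)=0$. Now (4.3) gives $\|z^k-z^*\|\le Cd_k$. The reverse bound holds because $c$ is locally Lipschitz.

(ii) If $z^k$ is close to $(0,\hat x)$, then $d_k$ is small. By induction, (4.3) and the second bound in (4.1) keep all later steps short and all later iterates in a smaller concentric ball. The path has finite length by (4.3), so it converges to a point of $U$. □

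The rate depends on how large $d_k$ can be in comparison with $u_k$. The next lemma is the main estimate.

**Lemma 4.1.** *Let Assumption 4.1 hold.*

*(i) $\lambda_k\ge\min\{1,\kappa r_k/d_k^2\}$ for all large $k$.*

*(ii) $d_k=O(u_k^b)$ for some $b\in(0,1/2)$.*

*(iii) If $q<2$, then $d_k=O(u_k^b)$ for every $b\in(0,1)$.*

*Proof.* For large $k$, (4.1) gives $\|R(\lambda)\|\le C\lambda^2d_k^2$. So (i) follows from Lemma 3.2(ii).

By (4.1) and the first inequality of (4.2), for large $k$,

$$d_{k+1}\le(1-a_k)d_k+\omega\lambda_kv_k+C(a_kd_k^2+\lambda_kr_k^2).$$

Let $b\in(0,1)$ and $W_k=d_k/u_k^b$, and divide this inequality by $u_{k+1}^b$. In the first term, use $u_{k+1}=(1-a_k)u_k$ and $(1-a_k)^{1-b}\le1-(1-b)a_k$. In the other terms, use $u_{k+1}\ge v_k=\theta r_k^q\ge\theta u_k^q$. Since $2-qb\ge1-b$, we obtain

$$W_{k+1}\le\Big[1-a_k\big(1-b-C_1d_ku_k^{-b(q-1)}\big)\Big]W_k+C_1\lambda_kr_k^{1-b}. \tag{4.4}$$

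Neither $C_1$ nor the index from which (4.4) holds depends on $b$.

(ii) By (3.4), we can choose a large $k_0$ with

$$d_{k_0}+C_1\sum_{k\ge k_0}\lambda_kr_k^{1/2}<\frac1{2C_1}.$$

Then choose $b\in(0,1/2)$ so small that the same inequality holds with $W_{k_0}$ in place of $d_{k_0}$. We have $d_ku_k^{-b(q-1)}\le W_k$. Hence the bracket in (4.4) is at most one whenever $W_k\le1/(2C_1)$. By induction, $W_k<1/(2C_1)$ for all $k\ge k_0$.

(iii) Suppose $d_k=O(u_k^{b_0})$, and let $0<b<\min\{1,b_0/(q-1)\}$. Then $d_ku_k^{-b(q-1)}\to0$, so the bracket in (4.4) is eventually at most one. By (3.4), $W_k$ is bounded. Since $q-1<1$, finitely many repetitions starting from (ii) reach any $b<1$. □

We can now describe the case $q<2$.

**Theorem 4.2.** *Let $1<q<2$, and let Assumption 4.1 hold. Then $\lambda_k=1$ for all large $k$, and $u_{k+1}\sim\theta u_k^q$. There are constants $\zeta_i$ such that*

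$$c_E(x^k)=o(u_k),\qquad c_i(x^k)=-(k+\zeta_i+o(1))u_k\quad(i\in I).$$

*Furthermore,*

$$\|z^{k+1}-z^*\|\asymp k^{1-q}\|z^k-z^*\|^q .$$

*Thus the Q-order is exactly $q$, and all inequalities hold strictly for large $k$. If $E=\emptyset$, a strictly feasible point is reached in finitely many steps.*

*Proof.* Apply Lemma 4.1(iii) with $b\in(q/2,1)$. Then $d_k^2=O(r_k^{2b})=o(r_k)$, so $\lambda_k=1$ eventually by Lemma 4.1(i). In particular, $u_k\le r_k$ decays at least geometrically. For large $k$, (3.5) becomes

$$\frac{c(x^{k+1})}{u_{k+1}}=\tau^k+\frac{R_k}{u_{k+1}},\qquad\frac{\|R_k\|}{u_{k+1}}\le\frac{Cd_k^2}{\theta u_k^q}=O(u_k^{2b-q}).$$

The last term is summable. This proves the claim for $c_E$, and Lemma 2.1(iii) proves it for $c_I$.

It follows that $r_k\sim u_k$, so $u_{k+1}=\theta r_k^q\sim\theta u_k^q$. Also $d_k\asymp ku_k$. Theorem 4.1(i) now gives the error relation. □

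**Remark 4.1.** The row of $H'(z^k)$ belonging to $i\in I$ is $\varphi'(t_i^k)(-T(t_i^k),\nabla c_i(x^k)^T)$. In Theorem 4.2 it has norm $O(ke^{-k})$. The pseudoinverses are therefore unbounded along the iterates themselves, so the conclusion cannot come from a theory that assumes them bounded.

For $q=2$, the iteration on $b$ in Lemma 4.1 gains nothing. What remains is the following.

**Theorem 4.3.** *Let $q=2$, and let Assumption 4.1 hold.*

*(i) There is $\alpha>0$, depending on the sequence, such that $r_k=O(k^{-1-\alpha})$.*

*(ii) If $c_i$ is convex for every $i\in I$, then $\lambda_k=1$ for all large $k$, and*

$$\|z^{k+1}-z^*\|=O(k\|z^k-z^*\|^2).$$

*Proof.* (i) Take $b$ from Lemma 4.1(ii), and put $\beta=1-2b\in(0,1)$. By Lemma 4.1(i), $\lambda_k\ge\kappa r_k^\beta$ for large $k$. Hence (3.3) gives

$$r_{k+1}^{-\beta}\ge r_k^{-\beta}(1+\beta\bar\sigma\lambda_k)\ge r_k^{-\beta}+\beta\bar\sigma\kappa .$$

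Thus $r_k=O(k^{-1/\beta})$.

(ii) Let $N_k=\max_{i\in I}\max\{0,-t_i^k\}$. Convexity gives $R_{k,i}\ge0$ for $i\in I$. By (3.6) and (3.3),

$$N_k\le N_0+2\sum_{j<k}\lambda_j\le N_0+2\min\{k,\ \bar\sigma^{-1}\ln(r_0/r_k)\}.$$

Since $d_k\le C(1+N_k)r_k$, we get $d_k^2/r_k\to0$. So $\lambda_k=1$ eventually. Then (3.5) gives

$$d_{k+1}\le v_k(1+\|\tau^k\|)+Cd_k^2=O(kd_k^2),$$

because $v_k\le\omega^2d_k^2$ and $|\tau_i^k|\le N_k+2$. Theorem 4.1(i) completes the proof. □

## 5. Examples

In this section $q=2$ and $m=n=2$, so Algorithm 3.1 is the unmodified method of [1]. All statements concern exact arithmetic. The first example shows that some unbounded factor is needed in Theorem 4.3(ii).

**Theorem 5.1.** *Consider the convex system*

$$x_1\le0,\qquad x_2+x_1^2\le0 .$$

*For all admissible parameters and every $x^0$, we have $z^k\to0$. However, $x^k$ is infeasible for all large $k$, and*

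$$\limsup_{k\to\infty}\frac{\|z^{k+1}\|}{k^{1/3}\|z^k\|^2}>0 .$$

*Proof.* Every point is regular. Write $c_i^k=c_i(x^k)$. Lemma 3.2(i) gives

$$|c_i^{k+1}|\le(1-a_k)|c_i^k|+2\lambda_kr_k+|R_{k,i}|,$$

$$|c_i^{k+1}-c_i^k|\le a_k|c_i^k|+3\lambda_kr_k+|R_{k,i}| .$$

By (3.4), $c_i^k$ has finite total variation whenever $\sum_k|R_{k,i}|<\infty$. This applies first to $i=1$, where $R_{k,1}=0$. It then applies to $i=2$, where $R_{k,2}=(x_1^{k+1}-x_1^k)^2$. Thus $x^k$ converges. By Theorems 4.1 and 4.3, $z^k\to0$ and eventually $\lambda_k=1$.

Lemma 2.1(iii) now gives $t_1^k=-k+O(1)$. Put $s_k=t_2^k$ and $P_k=r_k/u_k$. For large $k$,

$$s_{k+1}=T(s_k)+\frac{(\Delta x_1^k)^2}{\theta P_k^2u_k^2}.$$

Since $\Delta x_1^k=O(ku_k)$, we have $s_{k+1}\le Ck^2$, and so $P_k=O(k^2)$. As $r_k$ decays at least geometrically, $u_{k+1}/u_k=\theta P_kr_k\to0$. Hence $\Delta x_1^k\sim ku_k$, and

$$s_{k+1}=T(s_k)+(1+o(1))\frac{k^2}{\theta P_k^2}.$$

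If $s_k<0$ and $k$ is large, then $P_k^2<2$ and $s_{k+1}\ge s_k-2+k^2/3$. Thus $s_k\ge0$ for arbitrarily large $k$. If $s_k\ge0$, then $P_k^2|T(s_k)|\le C$ by Lemma 2.1(ii). For large $k$ this gives $s_{k+1}\ge k^2/(2P_k^2)>0$. Therefore $c_2(x^k)>0$ from some index on.

Since $P_{k+1}\ge s_{k+1}$, we also have $P_{k+1}P_k^2\ge k^2/2$. So $P_k\ge\kappa k^{2/3}$ infinitely often. Finally,

$$d_{k+1}\ge|x_1^{k+1}|\sim\theta kP_k^2u_k^2,\qquad d_k\le C(k+P_k)u_k .$$

At those indices, $d_{k+1}/d_k^2\ge\kappa k^{1/3}$. □

The other two examples share the concave constraint $c_1(x)=x_1-x_1^2\le0$. For it, $R_1(\lambda)\le0$. Write $x_1=-\varepsilon<0$ and $\rho=v/u$. By Lemma 3.1, a step of size $\lambda$ replaces $\varepsilon$ by $(1-\lambda)\varepsilon+\lambda\hat\varepsilon$, where

$$\hat\varepsilon=\frac{\varepsilon^2+\rho\varepsilon(1+\varepsilon)+vg(t_1)}{1+2\varepsilon},\qquad1\le g(t_1)\le2. \tag{5.1}$$

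In particular, $\hat\varepsilon\sim\varepsilon^2$ if $\varepsilon\to0$, $u\le\varepsilon$ and $\rho=o(\varepsilon)$. When we follow a run of consecutive steps, we renumber them from zero.

**Lemma 5.1.** *Let $\varepsilon_0$ be sufficiently small, depending only on $\delta$, and let $2u_0\le\varepsilon_0$. Suppose that $\lambda_j\le\delta$ and $\rho_j\le\varepsilon_j$ for $j<J$. Put $\pi_j=\prod_{i<j}(1-\lambda_i)$. Then $\varepsilon_j$ is decreasing, $\sum_{j<J}\lambda_j\varepsilon_j\le2\varepsilon_0$, and for $j\le J$,*

$$\pi_j\le\varepsilon_j/\varepsilon_0\le2\pi_j,\qquad\pi_j\le u_j/u_0\le2\pi_j,\qquad u_j\le\varepsilon_j .$$

*Proof.* We argue by induction. From $u_j\le\varepsilon_j$ and (5.1), we get $\hat\varepsilon_j\le4\varepsilon_j^2\le\varepsilon_j/2$. Thus $\lambda_j\varepsilon_j\le2(\varepsilon_j-\varepsilon_{j+1})$, which bounds the sum.

Both $\varepsilon_{j+1}/\varepsilon_j$ and $u_{j+1}/u_j$ lie between

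$$1-\lambda_j\quad\text{and}\quad(1-\lambda_j)\Big(1+\frac{4\lambda_j\varepsilon_j}{1-\delta}\Big).$$

The product of the extra factors is at most $\exp(8\varepsilon_0/(1-\delta))\le2$. Finally, $u_{j+1}\le2\pi_{j+1}u_0\le\varepsilon_{j+1}$. □

We next show that Theorem 4.3(i) is sharp.

**Theorem 5.2.** *Fix admissible parameters, an integer $\ell\ge2$, and $\alpha>0$. There are $h\in C^\ell(\mathbb R)$ and $x^0$ such that, for the system*

$$x_1-x_1^2\le0,\qquad x_2-h(x_1)=0,$$

*the iterates converge to a regular solution and $\limsup k^{1+\alpha}r_k=\infty$. In particular, the convergence is not R-linear.*

*Proof.* All points with $x_1\le0$ are regular. Write $y=c_2(x)$. A step of size $\lambda$ that moves $x_1$ from $\xi$ to $\xi'$ replaces $y$ by

$$(1-\lambda)y-D,\qquad D=h(\xi')-h(\xi)-h'(\xi)(\xi'-\xi). \tag{5.2}$$

Fix $p>2\ell$ with $(1+\alpha)(1-(\ell+2)/p)>1$. Put $b_0=(1-\delta)^2/4$ and $\eta=(b_0^2/2)^p/4$. Let $\varepsilon_*$ be a sufficiently small constant.

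We build $h$ in stages. An iterate is called *good* if:

* $y=0$, $\varepsilon\le\varepsilon_*$ and $u\le\eta\varepsilon^p$;
* the current $h$ is affine on $[-\varepsilon,\infty)$;
* all trial points examined so far have $x_1\le-\varepsilon$.

At a good iterate, $r\le2u$. Adding to $h$ a smooth function that vanishes on $(-\infty,-\varepsilon]$ does not change the run up to that iterate.

*Step 1: reaching a good iterate.* Take $h=0$ and $x^0=(-X,0)$. Then $y$ stays zero. A unit step decreases $t_1$, and hence decreases $P=r/u$. Also $P_0\to1$ as $X\to\infty$.

Fix $\theta'\in(\theta,\sqrt\theta)$, and note that $\theta<1-2\bar\sigma$. For large $X$, each unit trial point has residual at most

$$P_0v_k\le\theta'\min\{r_k,r_k^2\},$$

so it is accepted. Hence $v_k\to0$ and $\rho_k\le\theta P_0r_k\to0$. By (5.1),

$$\tfrac13\min\{\varepsilon_k,\varepsilon_k^2\}\le\varepsilon_{k+1}\le(\tfrac12+\rho_k)\varepsilon_k+2v_k .$$

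Thus $\varepsilon_k\to0$.

Let $k_1$ be the first index with $\varepsilon_{k_1}<1$. Then $k_1\ge\log_3X$ and $\varepsilon_{k_1}\ge1/3$, so $\varepsilon_{k_1+j}\ge9^{-2^j}$ for all $j\ge0$. For large $X$ we have $r_{k_1}\le2\bar u(\theta')^{k_1}\le9^{-p-1}$, and so $u_{k_1+j}\le9^{-(p+1)2^j}$. Hence $u_k/\varepsilon_k^p\to0$. Any sufficiently late iterate at which $\varepsilon_k$ attains a new minimum is good.

*Step 2: a long damped run.* Renumber from a good iterate. Fix a smooth $\chi\ge0$ that is supported in $[-1,-1/4]$ and equals one on $[-3/4,-1/2]$. Add to $h$ the convex function $h_1$ that vanishes on $(-\infty,-\varepsilon_0]$ and satisfies

$$h_1''(\xi)=\varepsilon_0^\ell\,\chi(\xi/\varepsilon_0).$$

Consider the auxiliary iteration whose line search starts at $\lambda=\delta$ instead of $\lambda=1$. As long as $\varepsilon_j\ge b_0\varepsilon_0$, induction with Lemma 5.1 gives

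$$u_j\ge\frac{b_0u_0}2,\qquad\rho_j\le\frac{r_0^2}{u_j}\le\frac{8u_0}{b_0}=o(\varepsilon_j),\qquad\sum_{i<j}\lambda_i\le\frac2{b_0}. \tag{5.3}$$

Here and below, $o(\cdot)$ refers to $\varepsilon_0\to0$. By Lemma 3.2(ii), the step sizes in this range have a positive lower bound. So there is a first index $K$ with $\varepsilon_K\le\varepsilon_0/4$. Since each step multiplies $\varepsilon$ by at least $1-\delta$, (5.3) holds up to $j=K+1$.

In (5.2) we have $D_j\ge0$ and $|y_j|\le r_0\le2u_0$. Therefore

$$\sum_{j<K}D_j=-y_K-\sum_{j<K}\lambda_jy_j\le Cu_0 .$$

Let $l_j$ be the length of $[-\varepsilon_j,-\varepsilon_{j+1}]\cap[-3\varepsilon_0/4,-\varepsilon_0/2]$. Then $D_j\ge\varepsilon_0^\ell l_j^2/2$ and $\sum_{j<K}l_j=\varepsilon_0/4$. The Cauchy–Schwarz inequality yields

$$K\ge\kappa\,\varepsilon_0^{\ell+2}/u_0\ge\kappa\,u_0^{-1+(\ell+2)/p}. \tag{5.4}$$

*Step 3: making the algorithm follow this run.* The function $h$ is affine on $[-\varepsilon_K,\infty)$. So Lemma 3.2(ii) gives $\lambda_K=\delta$, and $\varepsilon_{K+1}\sim(1-\delta)\varepsilon_K$.

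Put $\varepsilon'=\hat\varepsilon_{K+1}$. Since $\hat\varepsilon_j\sim\varepsilon_j^2$ uniformly for $j\le K+1$, there is $\kappa_1>0$, depending only on $\delta$, such that

$$\varepsilon'+\kappa_1\varepsilon_0^2\le\hat\varepsilon_j\le2\varepsilon_0^2\qquad(j\le K).$$

Add to $h$ a smooth function $h_2\ge0$ that is supported in $[-3\varepsilon_0^2,-\varepsilon']$ and equals $3u_0$ on $[-2\varepsilon_0^2,-\varepsilon'-\kappa_1\varepsilon_0^2]$. It can be chosen with $C^\ell$ norm $O(u_0\varepsilon_0^{-2\ell})$.

This change does not affect the auxiliary iterates or their damped trial points, at which $|x_1|\ge\kappa\varepsilon_0$. For $j\le K$, the unit trial point now has $|y|\ge3u_0>r_j$, so it is rejected. Algorithm 3.1 therefore coincides with the auxiliary iteration up to the iterate $K+1$.

At that iterate the unit step has $D=0$. It is accepted by Lemma 3.2(ii), and it produces

$$y=0,\qquad u'\le4u_0^2,\qquad b_0^2\varepsilon_0^2/2\le\varepsilon'\le\varepsilon_0^2 .$$

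By the choice of $\eta$, we have $u'\le\eta(\varepsilon')^p$. The other conditions hold by construction, so the new iterate is good.

*Step 4: the limit.* Repeat Steps 2 and 3 indefinitely. Each stage adds to $h$ a function whose $C^\ell$ norm on any fixed compact interval is $O(\varepsilon_0^2+u_0\varepsilon_0^{-2\ell})$. These bounds are summable over the stages, so the limit $h$ is $C^\ell$.

The iterates converge to the regular solution $(0,h(0))$. The $K$-th iterate of a stage has global index $k\ge K$ and residual at least $b_0u_0/2$. By (5.4) and the choice of $p$, the quantity $k^{1+\alpha}r_k$ tends to infinity along these iterates. □

The function $h$ above was adapted to one run. The last example shows that unit steps can also be rejected forever on a fixed quadratic system, and that this is stable under changes of the starting point.

**Theorem 5.3.** *Consider the system*

$$x_1-x_1^2\le0,\qquad x_2+x_1^2-2x_2^2\le0 .$$

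*Fix $\delta$, $\sigma$, $\gamma$ and an integer $M\ge1$. For every sufficiently small $\bar u$, there is a nonempty open set of starting points with the following properties. The iterates converge to the regular solution $0$. The run splits into cycles, each consisting of at least $M$ damped steps followed by two unit steps. The convergence is not Q-superlinear, and its R-order is at most $2^{1/(M+2)}$.*

*Proof.* Put

$$w_0=\tfrac12(1-\delta)^2\sqrt{1-2\sigma},\qquad A=8/w_0^4,\qquad\eta=(1-\delta)^{2M}/4 .$$

Let $\mathcal S$ be the open set of points $z$ satisfying

$$0<\varepsilon<\varepsilon_*,\qquad\theta/2<u/\varepsilon^2<\eta,\qquad-A\varepsilon^2<c_2<0,\qquad|x_2|<1/8 .$$

Here $\varepsilon_*$ is small and depends only on $\delta$ and $\sigma$. All asymptotic relations below refer to $\varepsilon_0\to0$ and are uniform in $\theta$.

For small $\bar u$ we have $A\theta<\eta$, and $\mathcal S$ contains points with $u=\bar u$ and $\varepsilon^2=2\bar u/\eta$. We show that a run starting in $\mathcal S$ returns to $\mathcal S$ after one cycle.

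Lemma 3.1 gives

$$\Delta x_2=\frac{v\tau_2-c_2+2\varepsilon\Delta x_1}{1-4x_2},\qquad R_2(\lambda)=\lambda^2\big((\Delta x_1)^2-2(\Delta x_2)^2\big). \tag{5.5}$$

If $|x_2|<1/4$, then $|x_2|\le2(|c_2|+\varepsilon^2)$. Every step below changes $x_2$ by $o(1)$, so $x_2=o(1)$ throughout.

*The damped steps.* Initially $r_0\le2u_0$ and $\varepsilon_0^2\ge w_0r_0$. Suppose that the steps before $j$ were damped, with $\rho_i\le\varepsilon_i$ and $R_{i,2}\ge0$, and that $\varepsilon_j^2\ge w_0r_j$. By Lemma 5.1,

$$\rho_j\le\frac{r_j^2}{u_j}\le\frac{2u_0\,\varepsilon_j^2/w_0}{\pi_ju_0}\le\frac{4\varepsilon_0\varepsilon_j}{w_0}=o(\varepsilon_j).$$

Also $\sum_{i<j}\mu_i\le\sum_{i<j}\lambda_i\varepsilon_i/(1-\delta)\le1/2$. Hence (3.6) gives

$$-c_2^j\le u_j(A\varepsilon_0^2/u_0+1)\le2(A+1)\varepsilon_0\varepsilon_j .$$

In the other direction, $c_2^j\le r_j\le\varepsilon_j^2/w_0$. It follows that

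$$c_2^j=o(\varepsilon_j),\qquad v_j=o(\varepsilon_j^2),\qquad|v_j\tau_2^j|\le\rho_j|c_2^j|+2v_j=o(\varepsilon_j^2).$$

By (5.1) and (5.5), $\Delta x_1\sim\varepsilon_j$, $\Delta x_2=o(\varepsilon_j)$ and $R_2(\lambda)\sim\lambda^2\varepsilon_j^2>0$. At the unit trial point, both $c_2$ and the residual are therefore asymptotic to $\varepsilon_j^2$.

If this trial point is rejected, then $\varepsilon_j^2\ge\frac12\sqrt{1-2\sigma}\,r_j$. Hence $\varepsilon_{j+1}^2\ge(1-\delta)^2\varepsilon_j^2\ge w_0r_{j+1}$, and the induction continues.

From $\varepsilon_j^2\ge w_0u_j$ and Lemma 5.1 we obtain

$$\varepsilon_j\ge\frac{w_0u_0}{2\varepsilon_0}\ge\frac{w_0\theta\varepsilon_0}4. \tag{5.6}$$

So $u_j$ stays bounded away from zero during the damped steps. By Lemma 3.2(ii), so does $\lambda_j$. In view of (3.4), a unit step is accepted at some first index $J$.

Put $w=\varepsilon_J^2/r_J$. Then $w_0\le w\le1+o(1)$. Moreover,

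$$(1-\delta)^{2J}\varepsilon_0^2\le\varepsilon_J^2\le2r_J\le4u_0<(1-\delta)^{2M}\varepsilon_0^2,$$

so $J\ge M$.

*The unit steps.* Write $\varepsilon=\varepsilon_J$. After the first unit step,

$$\varepsilon_{J+1}\sim c_2^{J+1}\sim r_{J+1}\sim\varepsilon^2,\qquad v_{J+1}\sim\theta\varepsilon^4,\qquad\rho_{J+1}=r_{J+1}^2/r_J^2\sim w^2 .$$

By (5.1) and (5.5), the next direction satisfies

$$\hat\varepsilon_{J+1}\sim w^2\varepsilon^2,\qquad|\Delta x_1|\le(1+o(1))\varepsilon^2,\qquad\Delta x_2\sim-\varepsilon^2 .$$

Thus $-3\varepsilon^4\le R_2(1)<0$, and $R(1)^\oplus=0$. The unit step is accepted by Lemma 3.2(ii). Since $-2\le\tau_2^{J+1}<0$, it gives

$$\varepsilon_{J+2}\sim w^2\varepsilon^2,\qquad u_{J+2}\sim\theta\varepsilon^4,\qquad-6\varepsilon^4\le c_2^{J+2}<0 .$$

Hence $\theta/2<u_{J+2}/\varepsilon_{J+2}^2<A\theta<\eta$, and $z^{J+2}\in\mathcal S$.

*The rate.* By (5.6), a cycle replaces $\varepsilon_0$ by a number in $[\kappa\varepsilon_0^2,2\varepsilon_0^2]$, where $\kappa<1$ depends only on $\delta$, $\sigma$ and $\theta$. So $z^k\to0$.

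After $i$ cycles, we have $k\ge(M+2)i$ and $\|z^k\|\ge(\kappa\varepsilon_0)^{2^i}$. This bounds the R-order by $2^{1/(M+2)}$. At each damped step, $\|z^{k+1}\|\ge(1-\delta+o(1))\|z^k\|$, which excludes Q-superlinear convergence. □

To conclude, for runs converging to a regular point, the exponent in Step 1 separates two regimes. Every $q\in(1,2)$ gives Q-order $q$ and eventually satisfies the inequalities strictly, at the same cost per iteration as the original method. The original choice $q=2$ guarantees neither superlinear convergence nor eventual feasibility, and the worst-case decay exponent of its residual is one for data of any finite smoothness. We have not treated limits at which $c'$ loses rank. We also do not know whether the sublinear behaviour of Theorem 5.2 can occur with analytic data.

## References

[1] L. Yang, Y. Chen and X. Tong, *Smoothing Newton-like method for the solution of nonlinear systems of equalities and inequalities*, Numer. Math. Theor. Meth. Appl., 2 (2009), pp. 224–236.

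[2] S.M. Robinson, *Extension of Newton's method to nonlinear functions with values in a cone*, Numer. Math., 19 (1972), pp. 341–347.

[3] J.E. Dennis, M. El-Alem and K. Williamson, *A trust-region approach to nonlinear systems of equalities and inequalities*, SIAM J. Optim., 9 (1999), pp. 291–315.

[4] C. Chen and O.L. Mangasarian, *A class of smoothing functions for nonlinear and mixed complementarity problems*, Comput. Optim. Appl., 5 (1996), pp. 97–138.

[5] L. Qi, D. Sun and G. Zhou, *A new look at smoothing Newton methods for nonlinear complementarity problems and box constrained variational inequalities*, Math. Program., 87 (2000), pp. 1–35.

[6] Z.-H. Huang, Y. Zhang and W. Wu, *A smoothing-type algorithm for solving system of inequalities*, J. Comput. Appl. Math., 220 (2008), pp. 355–363.

[7] Y. Zhang and Z.-H. Huang, *A nonmonotone smoothing-type algorithm for solving a system of equalities and inequalities*, J. Comput. Appl. Math., 233 (2010), pp. 2312–2321.

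[8] Z.-H. Huang, L. Qi and D. Sun, *Sub-quadratic convergence of a smoothing Newton algorithm for the $P_0$- and monotone LCP*, Math. Program., 99 (2004), pp. 423–441.

[9] L. Liang, D. Sun and K.-C. Toh, *A squared smoothing Newton method for semidefinite programming*, arXiv:2303.05825.

[10] T. Pinta, *A Newton-type method for non-smooth under-determined systems of equations*, arXiv:2504.17864.

[11] N. Maratos, *Exact Penalty Function Algorithms for Finite Dimensional and Control Optimization Problems*, Ph.D. thesis, University of London, 1978.

[12] F.H. Clarke, *Optimization and Nonsmooth Analysis*, John Wiley and Sons, New York, 1983.

[13] J.M. Ortega and W.C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, New York, 1970.
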